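# A 0.845-Approximation Algorithm for the Maximum Satisfiability Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the maximum satisfiability problem (MAX SAT), the input is a collection of clauses with nonnegative weights, and the aim is to satisfy as much weight as possible. We give a randomized polynomial time algorithm with performance guarantee 0.845, with no restriction on clause lengths. The best guarantee proved so far is Deng's 0.833334. Ours also exceeds the value 0.8434 that Avidor, Berkovitch and Zwick conjectured for one of their algorithms. The algorithm applies a single logistic rounding to a semidefinite relaxation. Its analysis rests on a rearrangement inequality and uses no conjecture.

## 1 Introduction

MAX SAT asks for a truth assignment whose satisfied clauses have the largest possible total weight. The problem is NP-hard, and its approximation has a long history. Yannakakis [20] and Goemans-Williamson [10] obtained the performance guarantee 0.75. Semidefinite programming led to 0.7584 [11], and Asano, Ono and Hirata [2] reached 0.76544 by combining it with both 0.75-approximation algorithms. Later guarantees were 0.7846 by Asano-Williamson [3], 0.7877 by Asano [1] and 0.7968 by Avidor, Berkovitch and Zwick [4]. The last paper also gives an algorithm with a conjectured guarantee of 0.8434. Recently Deng [8] proved the guarantee 0.833334 for a combination of three roundings, using 150,992 machine-checked certificates. In the other direction, no constant guarantee above 7/8 is possible unless P = NP [13]. Under the Unique Games Conjecture the same is true of 0.8734 [5].

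In this paper we give a randomized 0.845-approximation algorithm. Its ingredients are known. The relaxation uses the spanning tree inequalities of Hunter [14] and Worsley [19], as Deng's does. The rounding is of the random projection, randomized rounding type of Feige-Langberg [9]. As in the threshold roundings of [15] and [7], the coefficient of the truth vector is not random.

Our contribution is the analysis. The probability that a clause with $k$ literals is not satisfied is a $k$-dimensional Gaussian integral. We bound it by an explicit expression containing a determinant, using a change of measure and the inequality of Brascamp, Lieb and Luttinger [6]. (Mulgund [16] combined a change of measure with a different product inequality to bound Gaussian orthant probabilities from below.) The spanning tree inequalities then reduce the problem to elementary functions of one variable. These need to be evaluated only at the points listed in our tables.

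## 2 Preliminaries

An instance consists of variables $x_1,\dots,x_n$ and nonempty clauses $C_j$ with weights $w_j\ge0$. We may assume that the literals of a clause belong to distinct variables. Let $W=\sum_jw_j$, and let $w^*$ be the optimal value. A randomized polynomial time algorithm has *performance guarantee* $\alpha$, and is an *$\alpha$-approximation algorithm*, if the expected value of its output is at least $\alpha w^*$ on every instance.

Logarithms are natural, $t_+=\max(t,0)$, and $Z$ is a standard normal variable. Let
$$H(a)=-a\log a-(1-a)\log(1-a).$$
For $t>0$ and $0<\epsilon<1/t$, put $E_t(\epsilon)=-H(t\epsilon)/\epsilon$. Then
$$E_t'(\epsilon)=-\frac{\log(1-t\epsilon)}{\epsilon^2}\ge \frac t\epsilon+\frac{t^2}2. \tag{1}$$
The function $\log(1+x)/x$ is convex. Its tangents at $5/4$ and at $2$ show that
$$\log(1+x)\ge c_1x-c_2x^2\qquad(x\ge0) \tag{2}$$
holds for both pairs $(c_1,c_2)=\mathrm A=(0.853,\,0.164)$ and $(c_1,c_2)=\mathrm B=(0.765,\,0.108)$.

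We use two published results.

**Rearrangement [6].** Let $f_1,\dots,f_m$ be nonnegative integrable functions on $\mathbb R$, and let $f_i^*$ be their symmetric decreasing rearrangements. For nonzero $g_1,\dots,g_m\in\mathbb R^d$,
$$\int_{\mathbb R^d}\prod_if_i(g_i\cdot r)\,dr\le\int_{\mathbb R^d}\prod_if_i^*(g_i\cdot r)\,dr.$$

**Laplace transforms [18, Chapter 5].** Let $\nu$ be a nonnegative measure on $(0,\infty)$ such that $\psi(x)=\int(1-e^{-tx})\,d\nu(t)$ is finite for $x\ge0$. Then $e^{-\psi}$ is the Laplace transform of a nonnegative random variable.

## 3 0.845-Approximation Algorithm

The algorithm has two steps, described in the subsections below.

1. Solve a semidefinite relaxation of the instance.
2. Compute a Gaussian score for each variable, and round the scores independently.

### 3.1 Semidefinite Relaxation

Take unit vectors $v_0,v_1,\dots,v_n$. The vector of the literal $x_i$ is $v_i$, and that of $\bar x_i$ is $-v_i$. For literals $l,l'$ put
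$$y_l=\frac{1+v_0\cdot v_l}2,\qquad p_{ll'}=\frac{1+v_0\cdot v_l+v_0\cdot v_{l'}+v_l\cdot v_{l'}}4 .$$

$(S)$: Maximize $\sum_jw_jz_j$ subject to the following constraints for every clause $C_j$:

- $0\le z_j\le1$;
- $\max(0,\,y_l+y_{l'}-1)\le p_{ll'}\le\min(y_l,y_{l'})$ for distinct $l,l'\in C_j$;
- $z_j\le\sum_{l\in C_j}y_l-\sum_{ll'\in\mathcal T}p_{ll'}$ for every spanning tree $\mathcal T$ on the literals of $C_j$.

For a truth assignment, the right side of the last constraint counts the components that the true literals induce in $\mathcal T$. Hence the optimum of $(S)$ is at least $w^*$.

A maximum spanning tree computation separates the tree constraints, and orthonormal vectors with $z_j=1/4$ form a strictly feasible point. For any fixed $\eta>0$, the ellipsoid method [12] therefore finds a feasible solution of value at least $w^*-\eta W$ in polynomial time.

### 3.2 Finding a Truth Assignment

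Choose a standard Gaussian vector $r$ in the orthogonal complement of $v_0$, and put
$$X_l=1.95\,v_0\cdot v_l+\tfrac{3}{\sqrt2}\,r\cdot v_l .$$
Given $r$, set each $x_i$ true independently with probability $1/(1+e^{-X_{x_i}})$. Negating a literal negates its score. So every literal $l$ is false with conditional probability $q(X_l)$, where $q(x)=1/(1+e^x)$.

## 4 Analysis of the Performance Guarantee

Fix a feasible solution of $(S)$ and a clause, and number the literals of the clause $1,\dots,k$. Put $Y=\sum_iy_i$ and $\bar y=Y/k$. Let $K$ be the matrix with
$$K_{ii}=y_i(1-y_i),\qquad K_{ij}=p_{ij}-y_iy_j\quad(i\ne j).$$
The scores $X_1,\dots,X_k$ are jointly Gaussian, with means $3.9(y_i-\frac12)$ and covariance matrix $18K$. In particular $K$ is positive semidefinite. The clause is not satisfied with probability
$$F=\mathbb E\prod_iq(X_i).$$

Let $z$ be the largest value of $z_j$ that the constraints permit for these vectors. Rooting a spanning tree at $i$ and using $p_{ll'}\le y_l$ gives the first inequality below. Averaging the tree constraints over the $k$ stars gives the second:
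$$y_i\le z,\qquad \mathbf 1^{T}K\mathbf 1\le V:=Y-Y^2+k(Y-z). \tag{3}$$
Our aim is to prove
$$1-F\ge0.845\,z+0.0003. \tag{4}$$
Since $1-0.845z\ge0.155$, this follows from
$$\log F\le\log(1-0.845z)-0.002. \tag{5}$$

### 4.1 A Determinant Bound

Let $L(u)=\log(\sinh u/u)$. For $0<a<1$ define
$$\varphi_a(u)=\exp\big(-L(u)+aL(au)+(1-a)L((1-a)u)\big).$$
For example, $\varphi_{1/2}(u)=\operatorname{sech}(u/2)$. In this case the second assertion below is the Pólya-Gamma representation [17].

**Lemma 1** *The symmetric decreasing rearrangement of $x\mapsto e^{ax}q(x)$ is $e^{-H(a)}\varphi_a$. Moreover, $\varphi_a(u)=\mathbb E\,e^{-\omega u^2/2}$ for some random variable $\omega\ge0$ whose law depends only on $a$.*

**Proof.** The function $e^{ax}q(x)$ is strictly log-concave and tends to 0 in both directions. Its values at $x$ and $x+2u$ agree exactly when
$$e^x=e^{-u}\,\frac{\sinh au}{\sinh(1-a)u}.$$
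The common value is
$$\frac{(\sinh au)^a(\sinh(1-a)u)^{1-a}}{\sinh u}=e^{-H(a)}\varphi_a(u).$$
This proves the first assertion.

Let $\vartheta(t)=\sum_{m\ge1}e^{-m^2\pi^2t}$. The product formula for $\sinh$ and Frullani's integral give $L(u)=\int_0^\infty(1-e^{-tu^2})\vartheta(t)\,dt/t$. Therefore
$$-\log\varphi_a(u)=\int_0^\infty(1-e^{-tu^2})\Big[\vartheta(t)-a\vartheta\Big(\frac t{a^2}\Big)-(1-a)\vartheta\Big(\frac t{(1-a)^2}\Big)\Big]\frac{dt}t .$$
The bracket is nonnegative because $\vartheta$ is decreasing. The result on Laplace transforms in Section 2 now applies. □

Define
$$\ell(a)=-\log\mathbb E\,\varphi_a(\sqrt{4.5}\,Z),\qquad \beta(a)=4\big(e^{2\ell(a)}-1\big).$$

**Lemma 2** *The function $\ell$ is nonnegative and concave, and $\ell(a)=\ell(1-a)$. Furthermore,*
$$\mathbb E\,\varphi_a(\sqrt{18v}\,Z)\le(1+\beta(a)v)^{-1/2}\qquad(0\le v\le\tfrac14), \tag{6}$$
$$e^{-\ell(a)}\le\frac1{2\sqrt\pi}\sum_{j\in\mathbb Z}e^{-j^2/4}\varphi_a(3j/2). \tag{7}$$

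**Proof.** Symmetry is clear, and $\varphi_a\le1$ by Lemma 1. The function $L$ is nonnegative, increasing and convex on $[0,\infty)$. So $aL(au)$, and hence $\log\varphi_a(u)$, is convex in $a$. Hölder's inequality then shows that $\ell$ is concave.

By Lemma 1, the left side of (6), raised to the power $-2$, equals $\big(\mathbb E(1+18\omega v)^{-1/2}\big)^{-2}$. This is a power mean of exponent $-1/2$ of affine functions of $v$, so it is concave in $v$. It agrees with $1+\beta(a)v$ at $v=0$ and $v=1/4$, which gives (6).

Finally, $e^{-\ell(a)}=(2\sqrt\pi)^{-1}\int e^{-x^2/4}\varphi_a(3x/2)\,dx$, and the integrand is a mixture of functions $e^{-\gamma x^2}$. Poisson summation gives $\sum_je^{-\gamma j^2}\ge\sqrt{\pi/\gamma}$, which proves (7). □

Evaluating (7) gives the lower bounds $\tilde\beta(a)\le\beta(a)$ in Table 1. The terms with $|j|\ge8$ contribute less than $10^{-7}$.

**Table 1.**

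| $a$ | $\tilde\beta$ | $\lambda$ | $\chi$ | | $a$ | $\tilde\beta$ | $\lambda$ | $\chi$ |
|---|---|---|---|---|---|---|---|---|
| .025 | .309 | | | | .2 | 2.22 | .906 | 3.670 |
| .05 | .613 | | | | .25 | 2.64 | .776 | 3.088 |
| .075 | .909 | | | | .3 | 3.00 | .668 | 2.714 |
| .1 | 1.19 | | 6.683 | | .35 | 3.28 | .563 | 2.462 |
| .125 | 1.47 | 1.115 | 5.468 | | .4 | 3.48 | .462 | 2.288 |
| .15 | 1.73 | 1.032 | 4.664 | | .45 | 3.60 | | |
| .175 | 1.98 | .969 | 4.093 | | .5 | 3.64 | | |

Let $\tilde\ell$ be the piecewise linear function with $\tilde\ell(0)=0$ that equals $\frac12\log(1+\tilde\beta/4)$ at the tabulated points. By concavity, $\ell\ge\tilde\ell$. The entry $\lambda$ is an upper bound on $2(\tilde\ell(a)-\tilde\ell(a/2))/a$. Hence
$$\ell(a')\ge\tilde\ell(a)-\lambda(a-a')\qquad(a/2\le a'\le a). \tag{8}$$

Write $h(a)=a(1-a)$. The entry $\chi$ is an upper bound on
$$\chi(a)=\int_0^1\frac{1-x}{h(a-xa/2)}\,dx=\frac4{a^2}\Big[\Big(1-\frac a2\Big)\log\frac{1-a/2}{1-a}-\frac a2\log2\Big].$$
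The integral shows that $a\chi(a)$ increases with $a$. Since $H''=-1/h$, Taylor's formula gives, for $a\le1/2$,
$$-H(a')\le-H(a)-H'(a)(a'-a)+\chi(a)(a'-a)^2\qquad(a/2\le a'\le1-a). \tag{9}$$

For long clauses we also need
$$\beta(a)\ge9.5a\quad(a\le0.15),\qquad\quad \beta(a)\ge11.7a\quad(a\le0.125). \tag{10}$$
The first bound follows from $\beta(a)\ge8\ell(a)\ge8a\,\tilde\ell(0.15)/0.15$. For the second, compare $\tilde\ell$ with $\frac12\log(1+2.925a)$. On $[0,0.025]$ the slope of $\tilde\ell$ exceeds $1.4625$. At the five tabulated points from $0.025$ to $0.125$, $\tilde\ell$ is larger by at least $0.0006$. Between consecutive points, the logarithmic function exceeds its chord by less than $0.0004$.

**Lemma 3** *For every $\mathbf a=(a_1,\dots,a_k)\in(0,1)^k$ and every $\beta\ge0$,*
$$\log F\le-\sum_iH(a_i)+3.9\sum_ia_i(\tfrac12-y_i)+9\,\mathbf a^TK\mathbf a-\tfrac12\log\det(I+\beta K)+\sum_i\pi_i,$$
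*where*
$$\pi_i=\frac12\Big(\log\frac{1+\beta K_{ii}}{1+\beta(a_i)K_{ii}}\Big)_+ .$$

**Proof.** Write $X_i=3.9(y_i-\frac12)+\xi_i$, where $\xi_i$ is a linear form in the standard Gaussian vector $r$. Put $f_i(x)=e^{a_ix}q(x)$. Substitute $q(X_i)=e^{-a_iX_i}f_i(X_i)$ and complete the square in the density of $r$. For some real numbers $t_i$ this gives
$$F=\exp\Big(3.9\sum_ia_i(\tfrac12-y_i)+9\,\mathbf a^TK\mathbf a\Big)\;\mathbb E\prod_if_i(t_i+\xi_i).$$
The density of $r$ is a product of symmetric decreasing functions of its coordinates. By the rearrangement inequality and Lemma 1,
$$\mathbb E\prod_if_i(t_i+\xi_i)\le e^{-\sum_iH(a_i)}\;\mathbb E\prod_i\varphi_{a_i}(\xi_i).$$
A factor with $\xi_i\equiv0$ is simply bounded by its maximum $e^{-H(a_i)}$.

We now replace the factors $\varphi_{a_i}(\xi_i)$ by $e^{\pi_i}e^{-\beta\xi_i^2/36}$, one at a time, and show that the expectation never decreases. By Lemma 1, the product of the other factors is a positive mixture of functions $e^{-Q(r)}$, with $Q$ a positive semidefinite quadratic form. Reweight the law of $r$ by one such function. Then $\xi_i$ is a centered Gaussian variable of variance $18v$, for some $v\le K_{ii}\le1/4$. By (6) and the definition of $\pi_i$,
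$$\mathbb E\,\varphi_{a_i}(\sqrt{18v}\,Z)\le(1+\beta(a_i)v)^{-1/2}\le e^{\pi_i}(1+\beta v)^{-1/2}.$$
The right side is the mean of the new factor under the same law, as required. After all the replacements we use
$$\mathbb E\exp\Big(-\beta\sum_i\xi_i^2/36\Big)=\det(I+\beta K)^{-1/2}.\qquad\square$$

Note that $\det(I+\beta K)\ge1+\beta\operatorname{tr}K$. Taking all $a_i=a$ and $\beta\le\beta(a)$, we obtain
$$\log F\le-kH(a)+3.9a(\tfrac k2-Y)+9a^2\,\mathbf 1^TK\mathbf 1-\tfrac12\log(1+\beta\operatorname{tr}K). \tag{11}$$

### 4.2 From the Matrix to Two Parameters

The next lemma shows that, for the expression we have to bound, equal values of the $p_{ij}$ are the worst case.

**Lemma 4** *Let $k\ge3$, $c\ge0$ and $p=(Y-z)/(k-1)$. If $u_i\ge c\min(1,Y-z)/(k-1)$ for all $i$, then*
$$\sum_{i<j}\big[(u_i+u_j)p_{ij}+2cp_{ij}^2\big]\le\sum_{i<j}\big[(u_i+u_j)p+2cp^2\big].$$

**Proof.** For $t\in[0,1]$ consider the graph whose edges are the pairs with $p_{ij}>t$. For a set $S$ of at least two literals, let $\mu_S$ be the measure of the set of $t$ for which $S$ is a component, and put $n_S=|S|-1$. Any two sets with $\mu_S>0$ are nested or disjoint, and $0\le p_{ij}\le\sum_{S\ni i,j}\mu_S$.

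By Kruskal's algorithm, $O=\sum_S\mu_Sn_S$ is the maximum weight of a spanning tree. Hence $O\le Y-z$ and $\mu_S\le\min(1,Y-z)$. With $U=\sum_iu_i$,
$$\sum_{i<j}(u_i+u_j)p_{ij}\le\sum_S\mu_Sn_S\sum_{i\in S}u_i\le OU-(\min_iu_i)\sum_S\mu_Sn_S(k-1-n_S).$$
Next,
$$2\sum_{i<j}p_{ij}^2\le\sum_{S,S'}\mu_S\mu_{S'}\,|S\cap S'|\,(|S\cap S'|-1).$$
For distinct sets that are nested or disjoint, the coefficient of $\mu_S\mu_{S'}$ is at most $n_Sn_{S'}$. For $S=S'$ it equals $\big(kn_S^2+n_S(k-1-n_S)\big)/(k-1)$. Therefore
$$2c\sum_{i<j}p_{ij}^2\le\frac{ckO^2}{k-1}+\frac c{k-1}\sum_S\mu_S^2\,n_S(k-1-n_S).$$
Adding the two bounds and using the hypothesis, we get at most $OU+ckO^2/(k-1)$. This increases with $O$, and at $O=Y-z$ it is the right side of the lemma. □

We now choose parameters $a$, $s\ge0$, $\beta$ and $\chi\ge\chi(a)$, together with a pair $(c_1,c_2)$ from (2). Put
$$b=\frac{c_1\beta}2,\qquad c=\frac{c_2\beta^2}2,\qquad R(\kappa)=\frac{\bar y^2}{(1+\sqrt{1+\kappa\bar y})^2}.$$
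We allow two kinds of choice, each with its own term $\Pi$.

- *First kind:* $a$ has an entry $\lambda$ in Table 1, $\beta=\tilde\beta(a)$, and $\Pi=(k-1)(4+\beta)\lambda s\,R(1+\beta)$.
- *Second kind:* $0<a\le1/8$, $\beta=11.7a$, and $\Pi=5.85\,ks\,R(1)$.

With $V$ as in (3), define
$$N=\frac1{k^2}\Big(V^2+\frac{(kz-Y)^2}{k-1}\Big),$$
$$\Lambda=b+\chi s^2-3.9s-18as(Y-1)+c(1-4\bar y+2k\bar y^2),$$
$$\Gamma(Y,z)=-kH(a)+3.9a\Big(\frac k2-Y\Big)+9a^2V-b\Big(Y-\frac{Y^2}k\Big)+cN+\Pi+\frac{\Lambda_+^2}{4c}. \tag{12}$$

**Lemma 5** *Let $k\ge2$. Then $\log F\le\Gamma(Y,z)$ under the following two conditions.*

*(a) $s\bar y\le a/2$, $\ s(k-1)/k\le1-2a$, and $9s^2\le2c$.*

*(b) If $k\ge3$, then both*
$$9a^2-18as\bar y+2c\bar y^2\qquad\text{and}\qquad 9a^2+18as(1-\bar y)-2c\bar y(2-\bar y)$$
*are at least $c\min(1,Y-z)/(k-1)$.*

**Proof.** Let $d_i=y_i-\bar y$ and $D=\sum_id_i^2$. We apply Lemma 3 with $a_i=a+sd_i$. Since $-\bar y\le d_i\le(k-1)/k$, condition (a) gives $a/2\le a_i\le1-a$.

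We first show that $\sum_i\pi_i\le\Pi$. If $d_i\ge0$, then $\beta(a_i)\ge\beta(a)\ge\beta$ by Lemma 2, so $\pi_i=0$. At most $k-1$ indices remain. Consider one with $\beta(a_i)<\beta$, and write $y=y_i$ and $v=y(1-y)$. Note that $1/v\ge1/y+1$ and
$$\max_{0\le y\le\bar y}\frac{y(\bar y-y)}{1+\kappa y}=R(\kappa).$$
As $v\le1/4$, the function $(4+t)v/(1+tv)$ is nondecreasing in $t$. For a choice of the first kind, (8) therefore gives
$$\pi_i=\frac12\int_{\beta(a_i)}^{\beta}\frac{v\,dt}{1+tv}\le\frac{(4+\beta)v}{1+\beta v}\big(\tilde\ell(a)-\ell(a_i)\big)\le(4+\beta)\lambda s\,\frac{y(\bar y-y)}{1+(1+\beta)y}.$$
For a choice of the second kind, (10) gives
$$\pi_i\le\tfrac12(\beta-\beta(a_i))v\le5.85s\,\frac{y(\bar y-y)}{1+y}.$$
In both cases $\sum_i\pi_i\le\Pi$.

By (9) and $\sum_id_i=0$, the first two terms in Lemma 3 total at most
$$-kH(a)+3.9a(k/2-Y)+(\chi s^2-3.9s)D.$$
Applying (2) to the eigenvalues of $\beta K$ gives
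$$-\tfrac12\log\det(I+\beta K)\le-b(Y-Y^2/k-D)+c\sum_{i,j}K_{ij}^2.$$
Since $d^TKd\ge0$ and $9s^2\le2c$,
$$9\,\mathbf a^TK\mathbf a+c\sum_{i,j}K_{ij}^2\le9a^2\,\mathbf 1^TK\mathbf 1+18as\,\mathbf 1^TKd+c\Big(2d^TKd+\sum_{i,j}K_{ij}^2\Big). \tag{13}$$

For fixed $y_1,\dots,y_k$, the right side of (13) is a constant plus $\sum_{i<j}[(u_i+u_j)p_{ij}+2cp_{ij}^2]$, where
$$u_i=9a^2-2c\bar y^2+(18as-4c\bar y)d_i.$$
This is affine in $y_i$, and its values at $y_i=0$ and $y_i=1$ are the two expressions in (b). By Lemma 4 we may replace every $p_{ij}$ by $p$ on the right side of (13). For $k=2$ we already have $p_{12}=p$.

After this replacement, $\mathbf 1^TK\mathbf 1=V$ and $\mathbf 1^TKd=(1-Y)D$. With $D_3=\sum_id_i^3$, expansion also gives
$$d^TKd=(\bar y-p)D+D_3-D^2,$$
$$\sum_{i,j}K_{ij}^2=N+(1-6\bar y+2p+2k\bar y^2)D-2D_3+D^2.$$
The terms in $D_3$ and $pD$ cancel in (13). Collecting all the estimates, we obtain (12) with $\Lambda D-cD^2$ in place of its last term. Since $D\ge0$, this is at most $\Lambda_+^2/(4c)$. □

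### 4.3 Choice of the Parameters

Put $\tau(z)=-1.865+3.44(1-z)$. By concavity of the logarithm,
$$\tau(z)\le\log(1-0.845z)\qquad(3/4\le z\le1).$$
For $k\ge3$ and $\hat z=\min(1,Y)$, define the *margin* at $Y$ to be $\tau(\hat z)-\Gamma(Y,\hat z)$. For $k=2$ and $Y\le1$, define it to be $\log(1-0.845Y)-\Gamma(Y,Y)$.

Each row of Table 2 covers the interval between its first and last listed values of $Y$. The rows with $k\le7$ are of the first kind, and those with $k=8$ are of the second kind. In all rows $\chi$ is taken from Table 1. The number in parentheses is a lower bound on 1000 times the margin at that point, obtained by substitution in (12).

**Table 2.**

| $k$ | $a$ | $s$ | pair | $Y$ (1000 × margin) | loss |
|---|---|---|---|---|---|
| 2 | .3 | .35 | A | .72 (10), .85 (20) | 3 |
| 2 | .4 | .38 | B | .85 (18), .95 (14) | 3 |
| 3 | .3 | .4 | A | .75 (62), .9 (23) | 5 |
| 3 | .35 | .4375 | A | .9 (17), 1 (10), 1.1 (33), 1.2 (23) | 3 |
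| 3 | .3 | .32 | A | 1.2 (13), 1.4 (58) | 8 |
| 3 | .3 | .23 | B | 1.4 (25), 1.65 (108), 1.95 (276) | 16 |
| 4 | .3 | .4 | A | .75 (87), 1 (75), 1.2 (41) | 14 |
| 4 | .25 | .275 | A | 1.2 (16), 1.4 (29), 1.6 (18), 1.8 (19) | 6 |
| 4 | .2 | .165 | B | 1.8 (20), 2.1 (105), 2.4 (222) | 7 |
| 5 | .2 | .28 | A | .75 (342), 1 (18), 1.3 (53), 1.55 (14) | 9 |
| 5 | .175 | .2 | A | 1.55 (11), 1.85 (25), 2.15 (45) | 7 |
| 5 | .15 | .13 | B | 2.15 (14), 2.45 (82), 2.75 (167) | 4 |
| 6 | .175 | .22 | A | .75 (435), 1 (50), 1.35 (79), 1.7 (22) | 10 |
| 6 | .15 | .16 | A | 1.7 (23), 2.05 (34), 2.4 (43) | 7 |
| 6 | .125 | .11 | B | 2.4 (19), 2.75 (82), 3.1 (161) | 4 |
| 7 | .15 | .19 | A | .75 (537), 1 (85), 1.45 (106), 1.9 (29) | 12 |
| 7 | .125 | .13 | A | 1.9 (36), 2.4 (53), 2.85 (75), 3.3 (127) | 9 |
| 8 | .125 | .16 | A | .75 (605), 1 (79), 1.5 (111), 2 (48), 2.2 (16) | 10 |
| 8 | .1 | .1 | A | 2.2 (14), 2.6 (37), 3 (58), 3.6 (107) | 8 |

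**Lemma 6** *In every row of Table 2, the margin is at least $0.004$ on the whole interval.*

**Proof.** Consider the ranges $Y\le1$ and $Y\ge1$ separately, with $z=\hat z$. Primes denote derivatives in $Y$. In both ranges $V''=-2$. For $Y\le1$,
$$N''=\frac2k-\frac{12Y(1-Y)}{k^2}\ge0.$$
For $Y\ge1$ we have $V=(Y-1)(k-Y)$, and $N''\ge-4V/k^2\ge-1$.

The term $\Pi$ is convex, because $R(\kappa)=(2+\kappa\bar y-2\sqrt{1+\kappa\bar y})/\kappa^2$. The term $\Lambda_+^2$ is convex, because $\Lambda$ is. The function from which $\Gamma$ is subtracted is concave on each range. So the second derivative of the margin is at most $M=18a^2-2b/k+c$.

Between two listed points at distance $g$, the margin therefore falls below the smaller of its two end values by at most $Mg^2/8$. The column "loss" is an upper bound on $1000Mg^2/8$ for the largest gap of the row. Every number in parentheses exceeds the loss of its row by at least 4. □

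## 5 The Guarantee for Each Clause Length

### 5.1 Clauses with One Literal

Here $z=y_1=y$. By (11), $\log F$ is at most
$$U_a(y)=-H(a)+3.9a(\tfrac12-y)+9a^2y(1-y)-\tfrac12\log\big(1+\beta y(1-y)\big),$$
where $\beta=\tilde\beta(\min(a,1-a))$. We choose $a$ as follows. The last line gives lower bounds on $\log(1-0.845y)-U_a(y)$ at the two endpoints.

| $y$ | $[0,.5]$ | $[.5,.75]$ | $[.75,.85]$ | $[.85,.9]$ | $[.9,1]$ |
|---|---|---|---|---|---|
| $a$ | .2 | .4 | .5 | .55 | .65 |
| difference | .110, .082 | .076, .039 | .014, .012 | .013, .012 | .019, .050 |

The second derivative of this difference is at most
$$18a^2-\frac{4\beta}{4+\beta}-\frac{0.845^2}{(1-0.845y)^2},$$
which is negative on each interval. So the difference is concave there, and (5) holds.

### 5.2 Clauses with Two Literals

Here $z=Y-p_{12}$. Fix $y_1,y_2$ and let $p_{12}$ vary within its constraints. Differentiating the Gaussian expectation with respect to the covariance, and using the Cauchy-Schwarz inequality, we get
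$$\frac{\partial F}{\partial p_{12}}=18\,\mathbb E\,q'(X_1)q'(X_2)\le\frac{18}{16}\max_i\mathbb E\operatorname{sech}^4(X_i/2).$$

Suppose that $X_i$ has variance at least $9/8$. We have $\operatorname{sech}^4(x/2)\le\operatorname{sech}x$. Centering a Gaussian variable, and then reducing its variance, cannot decrease the mean of a symmetric decreasing function. Hence
$$\mathbb E\operatorname{sech}^4(X_i/2)\le\mathbb E\operatorname{sech}(\sqrt{9/8}\,Z)=e^{-\ell(1/2)}<0.724.$$
If the variance is smaller, then $|\mathbb EX_i|>1.68$, and the same mean is at most $\frac12+\frac12\operatorname{sech}^4(0.84)<0.65$.

Thus $\partial F/\partial p_{12}<0.845$, and $F+0.845z$ decreases in $p_{12}$. To prove (4), it is therefore enough to prove (5) when $p_{12}=(Y-1)_+$, that is, when $z=\min(1,Y)$.

**Case $Y\le0.72$.** Put $x=Y(1-Y)$. Then $\mathbf 1^TK\mathbf 1=x$ and $\operatorname{tr}K\ge x$. By convexity, $0.81x-\frac12\log(1+3x)\le-0.3x$ on $[0,\frac14]$. So (11) with $a=0.3$ gives
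$$\log F\le-0.051-1.17Y-0.3Y(1-Y).$$
The right side is convex in $Y$. It lies at least $0.01$ below the concave function $\log(1-0.845Y)$ at $Y=0$ and at $Y=0.72$. This proves (5).

**Case $0.72\le Y\le0.95$.** The first two rows of Table 2 satisfy condition (a). Lemmas 5 and 6 give (5).

**Case $Y\ge0.95$.** Assume $y_1\ge y_2$, and put $x=Y-1$ and $w=y_1-y_2$. Use Lemma 3 with $\mathbf a=(\frac12+\Delta,\frac12-\Delta)$ and $\beta=\tilde\beta(\frac12-\Delta)$, so that $\pi_1=\pi_2=0$. With $m=x/2+\Delta w$ we have
$$\sum_ia_i(\tfrac12-y_i)=-m,\qquad \mathbf a^TK\mathbf a=\frac{|x|}4+(1-|x|)\Delta^2-m^2,\qquad \operatorname{tr}K=\frac{1-w^2-x^2}2.$$
Dropping $x^2$ from the trace changes $\frac12\log(1+\beta\operatorname{tr}K)$ by at most $\beta x^2/4\le0.91x^2$. Hence
$$\log F\le B_\Delta(w)+(2.25-9\Delta^2)|x|-(1.95+9\Delta w)x-1.34x^2,$$
where
$$B_\Delta(w)=-2H(\tfrac12+\Delta)-3.9\Delta w+9\Delta^2(1-w^2)-\tfrac12\log\big(1+\tfrac\beta2(1-w^2)\big).$$

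If $x\ge0$, the terms containing $x$ total at most $(0.3-9\Delta w)_+^2/5.36$. If $-0.05\le x\le0$, then $|x|=1-z$, and they total at most
$$4.81(1-z)+0.05\,(9\Delta w-9\Delta^2-0.61)_+.$$
In both cases $\log F\le B_\Delta(w)+\delta+4.81(1-z)$, with $\delta$ as in the next table.

| $w$ | $\Delta$ | upper bounds on $B_\Delta$ at the endpoints | $\delta$ |
|---|---|---|---|
| $[0,.2]$ | 0 | −1.904, −1.891 | .017 |
| $[.2,.5]$ | .05 | −1.895, −1.884 | .009 |
| $[.5,.77]$ | .1 | −1.891, −1.877 | 0 |
| $[.77,1]$ | .2 | −1.914, −2.001 | .042 |

On each interval $B_\Delta''\ge\beta/(2+\beta(1-w^2))-18\Delta^2>0$. Therefore $B_\Delta+\delta\le-1.872$ throughout. By concavity, $\log(1-0.845z)\ge-1.865+4.81(1-z)$ for $0.95\le z\le1$, and (5) follows.

### 5.3 Longer Clauses with $z\le3/4$

Let $k\ge3$. By (3) we have $y_i\le3/4$, so $\operatorname{tr}K\ge Y/4$. Thus (11) gives
$$\log F\le-kH(a)+3.9a(\tfrac k2-Y)+9a^2V-\tfrac12\log(1+\beta Y/4). \tag{14}$$

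For $k=3$ take $a=0.2$ and $\beta=2.22$. Use $\log(1+x)\ge x-x^2/2$ and maximize the resulting concave quadratic in $Y$. This gives $\log F\le-0.201-1.08z$.

For $k\ge4$ put $\epsilon=1/k$, and take $a=0.6\epsilon$ and $\beta=9.5a$, as (10) permits. The right side of (14) becomes
$$E_{0.6}(\epsilon)+2.34(\tfrac12-\bar y)+3.24\big(\bar y(1-\bar y)-\epsilon(z-\bar y)\big)-\tfrac12\log(1+1.425\bar y).$$
By (1), its derivative in $\epsilon$ is at least $2.58-3.24\cdot0.75>0$ for $\epsilon\le1/4$. So we may set $\epsilon=1/4$. The same quadratic maximization then gives $\log F\le-0.429-0.81z$.

Both linear bounds satisfy (5) at $z=0$ and at $z=3/4$, and hence in between.

### 5.4 Longer Clauses with $z\ge3/4$

Here $Y\ge z\ge3/4$, and it suffices to prove
$$\log F\le\tau(z)-0.002. \tag{15}$$

**Large $Y$.** For $3\le k\le7$, suppose that $Y\ge Y_0$, with $Y_0$ and $a$ as in the next table, and let $\beta=\tilde\beta(a)$. For $k\ge8$, suppose that $\bar y\ge0.45$, and let $a=0.8/k$ and $\beta=11.7a$.

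| $k$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $Y_0$ | 1.95 | 2.4 | 2.75 | 3.1 | 3.3 | 3.6 |
| $a$ | .3 | .2 | .15 | .125 | .1 | .1 |
| upper bound on $G(Y_0)$ | −1.89 | −1.91 | −1.89 | −1.90 | −1.87 | −1.90 |

Put $f(x)=9a^2x-\frac12\log(1+\beta x/k)$. In all cases $18ka^2\ge\beta$, so $0\le f'\le9a^2$ on $[0,\infty)$. Also $\operatorname{tr}K\ge\mathbf 1^TK\mathbf 1/k$ and $V=(Y-1)(k-Y)+k(1-z)$. Hence (11) gives $\log F\le G(Y)+9ka^2(1-z)$, where
$$G(Y)=-kH(a)+3.9a(\tfrac k2-Y)+f\big((Y-1)(k-Y)\big).$$
Here $9ka^2\le2.43<3.44$.

For $k\le8$ we have $9a(k+1-2Y_0)<3.9$, so $G$ decreases on $[Y_0,k]$. For $k\ge8$, write $G$ in terms of $\bar y$ and $\epsilon=1/k$. By (1), its derivative in $\epsilon$ is at least $0.8/\epsilon-5.76>0$, so $G$ is at most its value for $k=8$ and the same $\bar y$. The table now gives (15).

**The remaining $Y$, for $3\le k\le7$.** Table 2 covers $[3/4,Y_0]$. On the interval of each row, conditions (a) and (b) hold for all $z\ge3/4$:

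- Condition (a) needs to be checked only at the right endpoint.
- The second expression in (b) decreases in $\bar y$, and at the right endpoint it is at least $c/(k-1)$.
- The first expression in (b) is at least $2c\bar y^2$ by (a). This suffices for $k=3,4$, since then $2(k-1)\bar y^2\ge k\bar y-3/4$ for all $\bar y$. For $k=5,6,7$, the minimum of this quadratic on the interval is at least $c/(k-1)$.

Thus $\log F\le\Gamma(Y,z)$. In the variable $z$, the function $\Gamma$ is a convex quadratic with
$$-\frac{\partial\Gamma}{\partial z}=k\Big[9a^2+2c\Big(\frac{Y-z}{k-1}-\bar y^2\Big)\Big].$$
The average of this quantity over $3/4\le z\le\hat z$ is at most
$$k\Big[9a^2+2c\Big(\frac{\max(Y,1)-7/8}{k-1}-\bar y^2\Big)\Big], \tag{16}$$
which is at most $3.35<3.44$ in every row with $k\ge3$. So the convex function $\Gamma(Y,z)-\tau(z)$ attains its maximum over $[3/4,\hat z]$ at $z=\hat z$. Lemma 6 gives (15).

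**The remaining $Y$, for $k\ge8$.** Put $\epsilon=1/k$. We make a choice of the second kind with pair A and
$$a=t\epsilon,\qquad s=s'\epsilon,\qquad (t,s')=\begin{cases}(1,\ 1.28)&\text{if }\bar y\le0.275,\\ (0.8,\ 0.8)&\text{if }0.275<\bar y\le0.45.\end{cases}$$
For $\chi$ we take $k/8$ times the entry of Table 1 at $t/8$. This is allowed because $a\chi(a)$ is increasing. For $k=8$ these are the last two rows of Table 2. The numbers $b'=kb<5t$ and $c'=k^2c<11.225t^2$ do not depend on $k$, and $\Pi$ depends only on $\bar y$.

Condition (a) holds by substitution. After multiplication by $k^2$, the two expressions in (b) depend only on $\bar y$, and they exceed $c'/7$ on the stated ranges. So (b) holds. The quantity (16) is at most $(9t^2+c'/2)/k<2$. As before, it remains to bound the margin at $z=\hat z$. We treat $\epsilon\le1/8$ as a real variable in (12), and show that the case $k=8$ is the worst.

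For $Y\ge1$, put $\rho=(\bar y-\epsilon)(1-\bar y)$. Then
$$\Gamma(Y,1)=E_t(\epsilon)+3.9t(\tfrac12-\bar y)+9t^2\rho-b'\bar y(1-\bar y)+c'\Big(\rho^2+\frac{\epsilon^3(1-\bar y)^2}{1-\epsilon}\Big)+\Pi+\frac{(k\Lambda)_+^2}{4c'},$$
where
$$k\Lambda=\text{const}-18ts'(\bar y-\epsilon)+c'(\epsilon-4\epsilon\bar y+2\bar y^2).$$
Fix $\bar y$. Then $k\Lambda$ increases with $\epsilon$, since $18ts'+c'(1-4\bar y)>0$ on both ranges. Write $x=1-\bar y$. By (1) and $t\le1$,
$$\frac{\partial\Gamma}{\partial\epsilon}\ge t^2\Big[\frac1\epsilon+\frac12-9x-22.45x^2(1-\epsilon-x)\Big].$$
The bracket decreases in $\epsilon$ on $(0,1/8]$. It is positive at $\epsilon=1/8$, because $9x+22.45x^2(7/8-x)<8.34$ on $[0,1]$. So we may increase $\epsilon$ until $\epsilon=1/8$ or $Y=1$, and the margin does not increase.

Finally let $3/4\le Y\le1$, so that $t=1$. Fix $Y$, and let $\bar y=Y\epsilon$. The terms $9a^2V$, $cN$ and $\Pi$, and the quantity $k\Lambda$, are all nondecreasing in $\epsilon\le1/8$. The other terms of (12) have total derivative at least
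$$\frac1\epsilon+\frac12-3.9Y-5Y(1-2Y\epsilon)\ge\frac1\epsilon+10\epsilon-8.4>0.$$
So again we may increase $\epsilon$ to $1/8$. In both cases we arrive at a point covered by the last two rows of Table 2, and Lemma 6 gives (15).

### 5.5 The Performance Guarantee

We have proved (4) for clauses of every length. Solve $(S)$ with $\eta=10^{-4}$, and carry out the rounding with enough precision to lose at most another $10^{-4}W$. Summing (4) over the clauses shows that the expected value of the output is at least $0.845w^*+10^{-4}W$. No assignment has value above $W$, so a single rounding reaches $0.845w^*$ with probability at least $10^{-4}$. This establishes our main result.

**Theorem 1** *The algorithm of Section 3 is a randomized 0.845-approximation algorithm for MAX SAT with nonnegative weights and clauses of arbitrary lengths. The best of $O(\log(1/\gamma))$ independent roundings has value at least $0.845w^*$ with probability at least $1-\gamma$.*

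The constants in the rounding were chosen to keep the verification short, and we do not claim that 0.845 is its exact guarantee. Theorem 1 does not settle the conjecture of [4], which concerns a different algorithm. Unlike Deng [8], we have neither derandomized the algorithm nor checked the proof by machine. The gap between 0.845 and the conditional upper bound 0.8734 of [5] remains open.
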